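# Seven Halves: The Sharp Frame Bound for Kochen–Specker Sets, and a Lower Bound of $7d/2$ Vectors for Tight Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

How small can a Kochen–Specker (KS) set be when the dimension is too large to search? We study the *frame operator* of the set, the sum of its rank-one projections. We prove that *for every KS set, in every dimension, this operator has an eigenvalue of at least $7/2$*. The constant is optimal. It follows that the least Lovász number of the orthogonality graph of a KS set is exactly $7/2$.

A set is *tight* if its frame operator is a multiple of the identity. Examples are sets with an irreducible symmetry group, and *regular* sets, whose vectors all lie in equally many bases. Our bound shows that *every tight KS set in $\mathbb C^d$ has at least $7d/2$ vectors*. The previous general bound was $\lfloor 3d/2\rfloor+11$. The new bound is attained in $\mathbb C^d$ whenever $6\mid d$, and in $\mathbb R^d$ whenever $12\mid d$. Among regular sets we also classify the cases of equality. The bounds are proved without a computer. For sets that are not tight, the bound of $7d/2$ vectors remains open.

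## 1 Introduction

The Kochen–Specker theorem [1] rests on a finite set of vectors that has no consistent colouring. The least size of such a set is known only in dimensions four and six [3]. In $\mathbb R^3$, Li and Ganesh [2] recently raised the lower bound to 25. Most of their speed-up comes from one change of viewpoint. They first fix the *basis structure*, which records which vectors lie in which bases, and only then consider the other orthogonal pairs. A search of this kind treats one size in one dimension at a time.

> **Key question.** Does the basis structure alone force a lower bound that holds in all dimensions at once? We ask for a bound that (i) allows any number of bases and any further orthogonal pairs, and (ii) is attained.

**The measure of size.** For a finite set $V$ of unit vectors in $\mathbb C^d$, put
$$F_V=\sum_{v\in V}vv^*.$$
The mean eigenvalue of $F_V$ is $|V|/d$. The largest eigenvalue $\|F_V\|$ is the *frame bound*. It is the largest total probability that a quantum state can give to the vectors of $V$. The two numbers agree exactly when $V$ is *tight*, that is, when this total does not depend on the state. The 21-vector set in $\mathbb C^6$ of Lisoněk, Badziąg, Portillo and Cabello [5], which we call the LBPC set, is tight with frame bound $7/2$.

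**Two obstacles.** First, a small frame bound limits neither the dimension nor the number of bases. There is no finite list of cases to check. Second, many vectors can lie in exactly the same bases. Orthogonal pairs outside the bases can tell these vectors apart, so a colouring of the basis structure need not colour the set.

**Our approach.** We label each vector by the set of bases that contain it, and we add up the projections with equal labels. A frame bound below $7/2$ then forces a gap in the angles between certain subspaces: each nonzero angle exceeds $60^\circ$. A second estimate shows that such angles are too wide to fit together. Unless two vectors already give a colouring, all the projections must commute. A trace identity then supplies a colouring with at most three ones.

**Results.** Every KS set has frame bound at least $7/2$. This solves the minimum KS problem for tight sets in infinitely many dimensions. For example, the smallest tight KS set in $\mathbb R^{12}$ or $\mathbb C^{12}$ has exactly 42 vectors. The previous lower bound there was 29.

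**Contributions.**

1. **A sharp bound for all KS sets.** The frame bound and the Lovász number are at least $7/2$ (Section 5.1).
2. **Exact minima for tight sets.** A tight KS set has at least $7d/2$ vectors. This is attained when $6\mid d$, and over the reals when $12\mid d$ (Section 5.2).
3. **The equality case for regular sets.** Every regular KS set with $7d/2$ vectors is built from orthogonal copies of the LBPC set (Section 5.3).
4. **Two gap theorems.** The same threshold holds for tight unions of bases and for quantum perfect matchings in hypergraphs (Section 5.4).

**Table 1: Positioning.**

| | dimension | sets covered | lower bound | attained |
|---|---|---|---|---|
| Li–Ganesh [2] | 3, real | all | 25 vectors | not known |
| Bu–Wu–Xu [3] | 4 and 6 | all | 18 and 21 vectors | yes |
| Bu–Wu–Xu [3] | $d\ge4$ | all | $\lfloor3d/2\rfloor+11$ vectors | in no known case |
| this paper | all | all | frame bound $7/2$ | when $6\mid d$ |
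| this paper | all | tight | $7d/2$ vectors | when $6\mid d$ |

## 2 Background and related work

**KS sets.** Let $V\subset\mathbb C^d$ be a finite set of pairwise non-parallel unit vectors. A *basis of $V$* is an orthonormal basis of $\mathbb C^d$ contained in $V$. A *010-colouring* gives each vector the value 0 or 1. It must give the value 1 to exactly one vector of each basis, and never to two orthogonal vectors. If no such colouring exists, $V$ is a *KS set*. Real KS sets are a special case.

**Tight and regular sets.** We call $V$ *regular* if some list of $m$ of its bases contains every vector of $V$ exactly $k\ge1$ times. Then $kF_V=mI$, so $V$ is tight. A KS set with a vertex-transitive orthogonality graph is regular, and so is the 18-vector set of [6]. By Schur's lemma, $V$ is also tight if an irreducible group of unitaries permutes its rays. Peres's 33-vector set [7] is an example.

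**Previous bounds.** Xu, Chen and Gühne [4] obtained lower bounds by taking one vector of the set as the state. Bu, Wu and Xu [3] combined this idea with degree bounds and exact enumeration. Besides the bounds in Table 1, they proved that every KS set of 21 rays in $\mathbb C^6$ is unitarily equivalent to the LBPC set [3, Theorem 5]. Lisoněk et al. [5] showed that a symmetric parity proof needs seven bases. Constructions in higher dimensions appear in [8].

**Quantum perfect matchings.** The vectors of the LBPC set correspond to the edges of $K_7$, and its bases to the vertices. In the language of Cui, Mančinska, Nezhadi and Roberson [9], it is a quantum perfect matching of $K_7$. They show that $K_5$ has none. Chen [10, Lemma 6.2] determines the ranks and angles in every quantum perfect matching of $K_7$. Those results start from a given basis structure. Here the structure is unknown and may be arbitrarily large.

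**Borrowed ideas.** Working with the basis structure first comes from [2]. Choosing a state inside the set comes from [4, 6]. Lemma 2 is an operator form of Hajnal's lemma on the union and intersection of maximum cliques [11]. Lemma 5 uses the principal angles between two subspaces [12].

## 3 Basis structures as operators

All spaces are finite-dimensional, real or complex. All projections are orthogonal. We say that an operator *kills* a vector if it maps the vector to 0.

**Definition 1 (system).** A *system* on a nonempty finite set $\Omega$ has a projection $Q_U$ for each nonempty $U\subseteq\Omega$, with
$$Q_UQ_{U'}=0\quad\text{whenever } U\ne U' \text{ and } U\cap U'\neq\emptyset .$$
The sets $U$ with $Q_U\ne0$ are its *types*. For nonempty $T\subseteq\Omega$, define the projection
$$C_T=\sum_{U\supseteq T}Q_U .$$
The system is a *quantum partition* if $C_{\{i\}}=I$ for all $i\in\Omega$. Its *frame operator* is then $F=\sum_UQ_U$.

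We write $C_i$ and $C_{ij}$ for $C_{\{i\}}$ and $C_{\{i,j\}}$, and $T+l$ for $T\cup\{l\}$. The definition gives
$$Q_UC_T=0\quad\text{if $U$ meets $T$ but does not contain $T$.}\tag{1}$$

A list $(B_i)_{i\in\Omega}$ of bases of $V$ gives a quantum partition. Let $Q_U$ be the sum of $vv^*$ over the vectors $v$ with $\{i: v\in B_i\}=U$. These are the vectors *of type $U$*. They share a basis, so $Q_U$ is a projection. We have $F\le F_V$, with equality if the list covers $V$.

**Lemma 2 (cost of separation).** *In any system, let $T$ be nonempty and suppose $C_iz=z$ for all $i\in T$. Then*
$$\sum_{U\cap T\ne\emptyset}\|Q_Uz\|^2\ \ge\ 2\|z\|^2-\|C_Tz\|^2 .$$

*Proof.* Number the points so that $T=\{1,\dots,t\}$, and write $[j]=\{1,\dots,j\}$. For $2\le j\le t$ define the projections
$$D_j=C_{[j-1]}-C_{[j]},\qquad N_j=\sum_{U\cap[j]=\{j\}}Q_U .$$
A set that contains $j$ and meets $[j-1]$ intersects, and differs from, every set that occurs in $D_j$. Hence $D_jC_j=D_jN_j$. So $D_jz=D_jN_jz$, and $\|D_jz\|\le\|N_jz\|$.

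Group the sets that meet $T$ by their first point in $T$. The left side of the claim becomes
$$\|z\|^2+\sum_{j\ge2}\|N_jz\|^2\ \ge\ \|z\|^2+\sum_{j\ge2}\|D_jz\|^2 .$$
The projections $D_j$ sum to $C_1-C_T$. This gives the claim. ∎

We use the bound on $F$ only through the following local object.

**Definition 3 (rooted system).** Let $0\le c\le1/2$. A *rooted system with parameter $c$* is a system on a set $\Lambda$, with a nonzero projection $P$, such that
$$P\le C_i\ \text{ for all } i\in\Lambda,\qquad L:=\sum_{U\subseteq\Lambda}Q_U\ \le\ (1+c)I+P. \tag{2}$$

**Lemma 4 (rooting).** *Let a quantum partition satisfy $F\le(3+c)I$, with $0\le c\le 1/2$. Let $S\ne\Omega$ be a type that is maximal under inclusion. Then the projections $Q_U$ with $U\subseteq\Lambda=\Omega\setminus S$, together with $P=Q_S$, form a rooted system with parameter $c$.*

*Proof.* Let $x\in\operatorname{ran}P$ and $i\in\Lambda$. In the sum $x=\sum_{U\ni i}Q_Ux$, every term with $U\cap S\ne\emptyset$ vanishes. This gives the first condition.

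Maximality gives $C_S=P$. Lemma 2, applied to the whole partition with $T=S$, gives $\sum_{U\cap S\ne\emptyset}Q_U\ge2I-P$. Subtracting this sum from $F$ gives the second condition. ∎

## 4 Two estimates at a root

Fix a rooted system with parameter $c$. For nonempty $T\subseteq\Lambda$, put
$$G_T=\operatorname{ran}P\cap\operatorname{ran}C_T .$$
For a single point, $G_i=\operatorname{ran}P$. By (1), a vector $x\in\operatorname{ran}P$ lies in $G_T$ exactly when every $U$ with $Q_Ux\neq0$ contains all of $T$ or none of $T$.

**Lemma 5 (angle gap).** *If $\xi\in\operatorname{ran}P$ and $\xi\perp G_T$, then $\|C_T\xi\|\le c\|\xi\|$. If equality holds, then $PC_T\xi=c^2\xi$.*

*Proof.* Consider $PC_TP$ on $\operatorname{ran}P$. Its eigenspace for the eigenvalue 1 is $G_T$. Both claims follow if all its other eigenvalues are at most $c^2$.

Let $a$ be a unit eigenvector with eigenvalue $\sigma^2$, where $0<\sigma<1$. Put $b=C_Ta/\sigma$ and $z=a-b$. Then $\|b\|=1$ and $Pb=\sigma a$, so
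$$\|z\|^2=2(1-\sigma),\qquad\|Pz\|=\|C_Tz\|=1-\sigma .$$
For $i\in T$, the projection $C_i$ fixes both $a$ and $b$. Lemma 2 and (2) give
$$2\|z\|^2-(1-\sigma)^2\ \le\ \langle z,Lz\rangle\ \le\ (1+c)\|z\|^2+(1-\sigma)^2 .$$
Thus $2(1-c)(1-\sigma)\le2(1-\sigma)^2$, and $\sigma\le c$. ∎

The next lemma is the source of the constant $7/2$. Part (b) is needed only for the equality case.

**Lemma 6 (splitting two points).** *Let $x\in G_T$, and let $l,l'$ be distinct points of $\Lambda\setminus T$. Write $x=g+\xi$ with $g\in G_{ll'}$ and $\xi\perp G_{ll'}$. Suppose that $\xi$ is orthogonal to $G_{T+l}$ and to $G_{T+l'}$.*

*(a) If $c<1/2$, then $\xi=0$.*

*(b) If $c=1/2$, then $\xi\in G_T$, and*
$$PC_{ll'}\xi=PC_{T+l}\xi=\xi/4,\qquad C_{T+l+l'}\xi=0 .$$

*Proof.* Consider the sets that contain $l$ but not $l'$. Let $A$ be the sum of $Q_U$ over those disjoint from $T$. Let $B$ be the sum over those that contain $T$. Define $A'$ and $B'$ by exchanging $l$ and $l'$. All four operators are projections. Put
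$$\alpha=Ax,\qquad\beta=Bx,\qquad\alpha'=A'x,\qquad\beta'=B'x .$$
Then $\alpha\perp\beta$, $\alpha'\perp\beta'$ and $\beta\perp\beta'$. Since $x\in G_T$ and $C_lx=C_{l'}x=x$, we have
$$\alpha+\beta=\alpha'+\beta'=x-C_{ll'}x=\xi-C_{ll'}\xi. \tag{3}$$

*The vectors $\beta,\beta'$ are short.* By (1), $Bg=0$. So $\beta=B\xi$, and Lemma 5 gives
$$\|\beta\|\le\|C_{T+l}\xi\|\le c\|\xi\|. \tag{4}$$
Likewise $\|\beta'\|\le c\|\xi\|$.

*The vectors $\alpha,\alpha'$ are far from parallel.* Take $k\in T$. No set occurs in two of $A,A',C_k$, so $A+A'+C_k\le L$. By (2), $A+A'\le(1+c)I$. Put $h=\alpha+\alpha'$ and $s=\|\alpha\|^2+\|\alpha'\|^2$. The Cauchy–Schwarz inequality gives
$$\|h\|^4=\big(\langle Ah,\alpha\rangle+\langle A'h,\alpha'\rangle\big)^2\le s\,\langle h,(A+A')h\rangle\le s(1+c)\|h\|^2. \tag{5}$$
By the parallelogram law and (3),
$$(1-c)s\le\|\alpha-\alpha'\|^2=\|\beta\|^2+\|\beta'\|^2 .$$

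We combine this with (3), (4) and Lemma 5 for $C_{ll'}$:
$$
\begin{aligned}
2(1-c^2)\|\xi\|^2&\le2\|\xi-C_{ll'}\xi\|^2=s+\|\beta\|^2+\|\beta'\|^2\\
&\le2c^2\Big(1+\frac1{1-c}\Big)\|\xi\|^2 .
\end{aligned}\tag{6}
$$
If $c<1/2$, the first coefficient exceeds $3/2$ and the last is below $3/2$. This proves (a).

Now let $c=1/2$ and $\xi\ne0$. Both coefficients equal $3/2$, so (4), its analogue for $l'$, (5) and (6) are all equalities. Equality in (4) gives $C_{T+l+l'}\xi=0$ and $\beta=C_{T+l}\xi$. The equality case of Lemma 5 gives $PC_{ll'}\xi=P\beta=P\beta'=\xi/4$. By (3), $Ph=\xi$.

It remains to show that $\xi\in G_T$. Equality in (5) gives $\langle h,(A+A')h\rangle=\frac32\|h\|^2$. So (2) yields, for every $k\in T$,
$$\sum_{U\cap T\ne\emptyset}\|Q_Uh\|^2\le\|Ph\|^2\le\|C_kh\|^2 .$$
The right side is part of the sum on the left, so equality holds throughout. Hence $Ph=C_kh$, and $Q_Uh=0$ whenever $U$ meets $T$ but omits $k$. This holds for all $k\in T$, so $C_kh=C_Th$. Thus $\xi=Ph=C_Th\in G_T$. ∎

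## 5 Results

We answer four questions. **RQ1:** What is the least frame bound of a KS set? **RQ2:** How many vectors does a tight KS set need? **RQ3:** Which regular sets attain the bound? **RQ4:** What else does the threshold control?

### 5.1 RQ1: every KS set has frame bound at least $7/2$

**Theorem 7 (commutativity below $7/2$).** *Let a quantum partition satisfy $\|F\|<7/2$. Suppose that $Q_SQ_{\Omega\setminus S}=0$ for every nonempty proper subset $S$ of $\Omega$. Then all the projections $Q_U$ commute.*

*Proof.* It suffices to find one common eigenvector. The hypotheses pass to its orthogonal complement, and we induct on the dimension.

Choose $c\in[0,1/2)$ with $F\le(3+c)I$. Let $S$ be a maximal type. If $S=\Omega$, any nonzero vector in $\operatorname{ran}Q_S$ is a common eigenvector. Otherwise take the rooted system of Lemma 4 on $\Lambda=\Omega\setminus S$.

Choose $T\subseteq\Lambda$ maximal with $G_T\ne0$, and a nonzero $x\in G_T$. By hypothesis $Q_\Lambda x=0$. So $R=\Lambda\setminus T$ is nonempty. For each $l\in R$, maximality gives $G_{T+l}=0$. Lemma 6(a) therefore shows that $x\in G_{ll'}$ for all distinct $l,l'\in R$.

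A set $U\subseteq\Lambda$ with $Q_Ux\ne0$ thus contains all or none of $T$, and all or none of $R$. It is not $\Lambda$, so it is $T$ or $R$. Since $C_ix=x$ for all $i\in\Lambda$, we get $Q_Tx=Q_Rx=x$. Also $Q_Sx=x$, and $Q_Ux=0$ for every other $U$ that meets $S$. So $x$ is a common eigenvector. ∎

**Theorem 8 (sharp frame bound).** *Every KS set $V$, in every dimension, satisfies $\|F_V\|\ge7/2$. The LBPC set attains equality.*

*Proof.* Suppose $\|F_V\|<7/2$. A KS set has at least one basis. Form the quantum partition of the list of all its bases.

If $Q_SQ_{\Omega\setminus S}\ne0$, there are non-orthogonal vectors of types $S$ and $\Omega\setminus S$. Giving the value 1 to just these two vectors is a 010-colouring. This is impossible, so Theorem 7 applies.

Take a common unit eigenvector $y$. Let $S_1,\dots,S_q$ be the types whose projections fix $y$. They partition $\Omega$, because each $C_i$ is the identity. Also $q=\langle y,Fy\rangle<7/2$, so $q\le3$. The product $Q_{S_1}\cdots Q_{S_q}$ is a nonzero projection. Hence
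$$0<\operatorname{tr}(Q_{S_1}\cdots Q_{S_q})=\sum\langle v_1,v_2\rangle\cdots\langle v_q,v_1\rangle ,$$
where $v_j$ runs over the vectors of type $S_j$.

Some term is nonzero. Since $q\le3$, its vectors are pairwise non-orthogonal. Each basis contains exactly one of them. They form the ones of a 010-colouring, a contradiction.

In the LBPC set each vector lies in two of seven bases, so $F_V=\frac72I$. ∎

The Lovász number $\vartheta(G)$ is the maximum of $\sum_v|\langle\psi,v\rangle|^2$. Here $\psi$ is a real unit vector, and the vertices of $G$ are represented by real unit vectors that are orthogonal along the edges [13]. It is the quantum bound in the graph approach to contextuality [14].

**Corollary 9.** *The least Lovász number of the orthogonality graph of a KS set is $7/2$.*

*Proof.* Let $\psi$ be a top unit eigenvector of $F_V$. Multiply each $v$ by a phase that makes $\langle\psi,v\rangle$ real, and view all vectors in $\mathbb R^{2d}$. This gives $\vartheta\ge\|F_V\|\ge7/2$.

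In any representation a clique contributes at most 1 to the sum. Seven cliques cover the LBPC graph twice, so its Lovász number is at most $7/2$. ∎

### 5.2 RQ2: a tight KS set has at least $7d/2$ vectors

**Theorem 10 (minimum tight sets).** *Every tight KS set in $\mathbb C^d$ has at least $7d/2$ vectors. A regular KS set with exactly $7d/2$ vectors exists in $\mathbb C^d$ if $6\mid d$, and in $\mathbb R^d$ if $12\mid d$.*

*Proof.* For a tight set, $|V|=\operatorname{tr}F_V=d\,\|F_V\|$. Theorem 8 gives the bound.

For $d=6t$, place $t$ copies of the LBPC set in mutually orthogonal subspaces. For $i=1,\dots,7$, the union of the $i$-th bases of the copies is a basis. Each of the $21t$ vectors lies in exactly two of these seven bases. A colouring would give seven incidences between these bases and the ones, but that number must be even. So the set is a regular KS set.

For the real case, view $\mathbb C^{6t}$ as $\mathbb R^{12t}$ and replace each $v$ by the pair $v,\mathrm iv$. Each complex orthonormal basis becomes a real one. The same parity argument applies to the resulting $42t$ vectors. ∎

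### 5.3 RQ3: regular minimisers are sums of LBPC sets

**Theorem 11 (equality for regular sets).** *Let $V\subset\mathbb C^d$ be a regular KS set with exactly $7d/2$ vectors. Form the projections $Q_U$ from a list of bases that witnesses regularity.*

*Then $\mathbb C^d$ is an orthogonal sum of six-dimensional subspaces that are invariant under every $Q_U$. On each subspace, the nonzero $Q_U$ are the 21 rank-one projections of a copy of the LBPC set. In particular $6\mid d$. If $V\subset\mathbb R^d$, then $12\mid d$.*

So $V$ differs from a union of orthogonal LBPC sets only by the choice of an orthonormal basis within each type. Appendix A gives the proof.

### 5.4 RQ4: the same threshold for frames and hypergraphs

**Corollary 12.** *Let $V\subset\mathbb C^d$ be a tight union of orthonormal bases, not necessarily a KS set. Then $|V|/d$ is $1$, $2$, $3$ or at least $7/2$.*

*Proof.* Let $F=tI$ with $t<7/2$. Every type meets $S$ or its complement, so
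$$t\,Q_SQ_{\Omega\setminus S}=Q_SFQ_{\Omega\setminus S}=2\,Q_SQ_{\Omega\setminus S}.$$
Either $t=2$ or Theorem 7 applies. In the second case $F$ is a sum of commuting projections, so $t$ is an integer. ∎

A *quantum perfect matching* of a hypergraph assigns projections on a nonzero finite-dimensional space to the edges, with sum $I$ at each vertex [9]. Projections that sum to $I$ are mutually orthogonal, so this is a quantum partition of the vertex set.

**Corollary 13.** *Let a hypergraph have fewer than $7k/2$ vertices, and let all its edges have size at least $k$. If it has a quantum perfect matching, then it has a perfect matching. For every even $k$, this fails for some $k$-uniform hypergraph on exactly $7k/2$ vertices.*

*Proof.* With $m$ vertices, $kF\le\sum_U|U|\,Q_U=mI$. So $\|F\|<7/2$. Two complementary edges would form a perfect matching. If there are none, Theorem 7 gives a common eigenvector. The edges whose projections fix it form a perfect matching.

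For the last claim, replace each vertex of $K_7$ by $k/2$ vertices. ∎

## 6 Limitations

Table 2 states the scope of each main claim.

**Table 2: Scope of the claims.**

| claim | hypothesis | evidence |
|---|---|---|
| frame bound and Lovász number at least $7/2$ | any KS set | full proof |
| at least $7d/2$ vectors | tight KS set | full proof |
| equality forces $6\mid d$, or $12\mid d$ over $\mathbb R$ | regular KS set | full proof |
| the six-dimensional summands are LBPC sets | regular KS set with $7d/2$ vectors | also uses [3, Theorem 5] |

- **Sets that are not tight.** Theorem 8 bounds the largest eigenvalue of $F_V$, while $|V|/d$ is the mean eigenvalue. We do not prove that every KS set has $7d/2$ vectors.
- **Small dimensions.** For $d\le6$, Theorem 10 does not improve the known vector counts. The interval $[25,31]$ in $\mathbb R^3$ is unchanged.
- **Equality.** We classify the minimisers only among regular sets. We do not determine the smallest tight KS set when $6\nmid d$.

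## 7 Conclusion

Over all KS sets in all dimensions, the least frame bound and the least Lovász number both equal $7/2$. For tight sets this gives the exact minimum of $7d/2$ vectors in every complex dimension divisible by 6 and every real dimension divisible by 12. The proof works with the basis structure until its last step, where one trace handles all other orthogonal pairs. The main open question is whether the mean eigenvalue obeys the same bound as the largest one. A positive answer would remove the tightness hypothesis.

## References

[1] S. Kochen and E. P. Specker. The problem of hidden variables in quantum mechanics. *J. Math. Mech.* 17:59–87, 1967.

[2] Z. Li and V. Ganesh. Climbing the SkyLadder: A certified lower bound of 25 for Kochen–Specker sets in $\mathbb R^3$. arXiv:2611.35799.

[3] D.-Z. Bu, F.-L. Wu and Z.-P. Xu. Complete proof of the Peres conjecture for contextuality. arXiv:2612.27917.

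[4] Z.-P. Xu, J.-L. Chen and O. Gühne. Proof of the Peres conjecture for contextuality. *Phys. Rev. Lett.* 124:230401, 2020.

[5] P. Lisoněk, P. Badziąg, J. R. Portillo and A. Cabello. Kochen–Specker set with seven contexts. *Phys. Rev. A* 89:042101, 2014.

[6] A. Cabello, J. M. Estebaranz and G. García-Alcaine. Bell–Kochen–Specker theorem: A proof with 18 vectors. *Phys. Lett. A* 212:183–187, 1996.

[7] A. Peres. Two simple proofs of the Kochen–Specker theorem. *J. Phys. A* 24:L175–L178, 1991.

[8] M. Waegell and P. K. Aravind. The minimum complexity of Kochen–Specker sets does not scale with dimension. arXiv:1702.05215.

[9] D. Cui, L. Mančinska, S. S. Nezhadi and D. E. Roberson. Quantum perfect matchings. arXiv:2502.05136.

[10] A. Chen. Quantum perfect matchings: From planar structure to undecidability. arXiv:2612.41465.

[11] A. Hajnal. A theorem on $k$-saturated graphs. *Canad. J. Math.* 17:720–724, 1965.

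[12] P. R. Halmos. Two subspaces. *Trans. Amer. Math. Soc.* 144:381–389, 1969.

[13] L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory* 25:1–7, 1979.

[14] A. Cabello, S. Severini and A. Winter. Graph-theoretic approach to quantum correlations. *Phys. Rev. Lett.* 112:040401, 2014.

## Appendix A: Proof of the equality theorem

Under the hypotheses of Theorem 11, $F=\frac72I$ and all types have the same size. So every type is maximal. No type equals $\Omega$, because $F$ acts as the identity on $\operatorname{ran}Q_\Omega$. Each type $S$ therefore gives a rooted system with $c=1/2$ and $LP=\frac52P$. Steps 1–4 hold over both $\mathbb R$ and $\mathbb C$.

**Step 1: commuting projections at a root.** Fix $S$. Choose $T\subseteq\Lambda$ maximal with $G=G_T\ne0$, and put $R=\Lambda\setminus T$. For distinct $l,l'\in R$, let $e_{ll'}$ be the projection onto $G_{ll'}$. By Lemma 6(b), $e_{ll'}$ preserves $G$, and for $x\in G$ we have
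$$C_{T+l}\,e_{ll'}x=C_{T+l+l'}x,\qquad\|(C_{T+l}-C_{T+l+l'})x\|=\tfrac12\|x-e_{ll'}x\|. \tag{7}$$

For a nonzero $x\in G$, the sets $U\subseteq\Lambda$ with $Q_Ux\ne0$ cannot all be among $T,R,\Lambda$. Otherwise $\langle x,Lx\rangle\le2\|x\|^2$. So $|R|\ge2$, and for each $l\in R$ some $e_{ll'}$ does not fix $x$. By (7), $C_{T+l}$ is injective on $G$.

Applying (7) twice gives $C_{T+l}\,e_{lm}e_{lm'}x=C_{T+l+m+m'}x$. The right side is symmetric in $m$ and $m'$. Hence two projections $e$ that share an index commute on $G$.

Now let $l,l',m,m'\in R$ be distinct. Split $G$ into the joint eigenspaces of $e_{lm}$ and $e_{lm'}$. Both $e_{ll'}$ and $e_{mm'}$ preserve each of these spaces.

- Where $e_{lm}=1$, a vector lies in $G_{mm'}$ exactly when it lies in $G_{lm'}$. So $e_{mm'}=e_{lm'}$ there, and this commutes with $e_{ll'}$. The case $e_{lm'}=1$ is symmetric.
- Where $e_{lm}=e_{lm'}=0$, take $x\in G_{ll'}$. The vector $\xi=x-e_{mm'}x$ is orthogonal to $G_{lm}$ and $G_{lm'}$. Lemma 6(b), for the set $\{l,l'\}$ and the points $m,m'$, gives $\xi\in G_{ll'}$. So $e_{mm'}$ preserves the range of $e_{ll'}$ there, and the two commute.

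Thus all the $e_{ll'}$ commute on $G$.

**Step 2: five classes.** Let $x\in G$ be a common unit eigenvector of these projections. Call distinct points $i,j\in\Lambda$ equivalent if $x\in G_{ij}$. This partitions $\Lambda$ into classes. Every $U\subseteq\Lambda$ with $Q_Ux\ne0$ is a union of classes. By maximality $T$ is a class, and by Step 1 there are at least two classes in $R$.

For inequivalent $l,l'\in R$, Lemma 6(b) applies with $\xi=x$. So $Q_Ux=0$ if $U$ contains $T$ and two further classes. Also $\|Q_{T\cup X}x\|^2=1/4$ for each class $X\subseteq R$. All types have one size, so $Q_T=0$ and the classes in $R$ have equal sizes. Since $C_Tx=x$, there are exactly four classes in $R$.

Each $U\subseteq R$ with $Q_Ux\ne0$ contains the same number $q$ of classes. The weights $\|Q_Ux\|^2$ of these sets sum to $\frac52-1=\frac32$. Those that contain a given class have total weight $\frac34$. So $\frac32q=4\cdot\frac34$, and $q=2$.

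Name the five classes $X_1,\dots,X_5$. Write $Q_{ij}=Q_{X_i\cup X_j}$ and $a_{ij}=2Q_{ij}x$. By Lemma 6(b), the $a_{ij}$ are unit vectors with $Pa_{ij}=x/2$. They are orthogonal when their index pairs are distinct and meet. For each $i$ we have $\sum_{j\neq i}a_{ij}=2x$.

Take the inner product of these equations for $i=3,4,5$ with $a_{12}$. This gives $\langle a_{12},a_{34}\rangle=1/2$, and the same holds for all disjoint pairs. So the Gram matrix is $I+M/2$, where $M$ is the adjacency matrix of the Petersen graph. Its eigenvalues are $5/2$, $3/2$ and $0$, with multiplicities $1$, $5$ and $4$.

The span $H_x$ of the $a_{ij}$ therefore has dimension six. On $H_x$ we have $P=xx^*$ and $\sum a_{ij}a_{ij}^*=\frac32I+P$. Compare this with (2), using $Q_{ij}\ge a_{ij}a_{ij}^*$. It follows that $Q_{ij}$ acts on $H_x$ as $a_{ij}a_{ij}^*$, and that every other $Q_U$ with $U\subseteq\Lambda$ kills $H_x$. So the rooted system restricts to $H_x^\perp$, and we can repeat the argument there.

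We obtain an orthogonal decomposition $\operatorname{ran}Q_S=\bigoplus_\pi E(S,\pi)$. Here $\pi$ runs over partitions of $\Omega\setminus S$ into five classes, which we call *patterns*. Put $\tau_U=2Q_U$. Let $y\in E(S,\pi)$, and let $U$ be disjoint from $S$. Then $\tau_Uy=0$ unless $U$ is a union of two classes of $\pi$. For disjoint unions $U,U'$ of two classes,
$$\|\tau_Uy\|=\|y\|,\qquad\tau_S\tau_Uy=y,\qquad\tau_{U'}\tau_Uy=\tau_{U'}y. \tag{8}$$

**Step 3: seven classes.** Step 2 applies to every type. In (8), the map $\tau_{U'}$ preserves the norm of $\tau_Uy$. So $U'$ is a union of two classes in every pattern that occurs in $\tau_Uy\in\operatorname{ran}Q_U$. Using all three choices of $U'$ gives the following rule.

(†) *Every pattern that occurs in $\tau_Uy$ contains the three classes of $\pi$ outside $U$.*

Take $x$ as in Step 2, and put $w=\tau_{12}x$. By (†), each pattern in $w$ consists of $X_3,X_4,X_5$ and a splitting of $S$ into two classes. Choose a nonzero component $w_0$ of $w$, with splitting $S=X_6\cup X_7$. For $1\le i<j\le7$, let $E_{ij}=E(X_i\cup X_j,\pi_{ij})$, where $\pi_{ij}$ consists of the other five classes. Then $w_0\in E_{12}$.

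By (†), $\tau_{34}$ sends each component of $w$ to patterns with the same splitting of $S$. So the images of different components share no pattern. Their sum is $\tau_{34}w=\tau_{34}x$, whose patterns all contain $X_1,X_2,X_5$. Hence $\tau_{34}w_0\in E_{34}$.

Let $W_{ij}$ be the space of those $y\in E_{ij}$ with $\tau_{kl}y\in E_{kl}$ for every pair $kl$ disjoint from $ij$. It is enough to check one such pair $kl$. Indeed, let $pq$ be disjoint from both $ij$ and $kl$. Then $\tau_{pq}y=\tau_{pq}\tau_{kl}y$, and (†) applied to both sides places this vector in $E_{pq}$. The Petersen graph is connected, so this reaches every pair.

Thus $w_0\in W_{12}$. By (8), $\tau_{kl}$ maps $W_{ij}$ isometrically onto $W_{kl}$ for disjoint pairs. So all the $W_{ij}$ have the same dimension $r\ge1$.

The space $H'=\sum W_{ij}$ is invariant under the whole quantum partition. Only the 21 projections $Q_{ij}$ are nonzero on it, and their ranges there are the $W_{ij}$. The six projections $Q_{1j}$ sum to the identity on $H'$, so $\dim H'=6r$. We split off $H'$ and induct on the dimension. It remains to analyse $H'$.

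**Step 4: the real case.** For $m\in\{2,4,5\}$, consider the isometry $\Phi_m=\tau_{36}\tau_{m7}$ from $W_{16}$ onto $W_{36}$. The identities $\sum_{m\le 6}Q_{m7}=I$ and $Q_{36}Q_{16}=0$ give $\Phi_2+\Phi_4+\Phi_5=0$.

Put $\theta=\Phi_2^{-1}\Phi_4$. Both $\theta$ and $I+\theta$ are isometries, so $\theta^2+\theta+I=0$. Hence $\theta$ has no real eigenvalue. Over $\mathbb R$ this forces $r$ to be even, and so $12\mid d$.

**Step 5: six-dimensional summands.** Work over $\mathbb C$. Choose vectors $a_{ij}\in\mathbb R^6$, for $1\le i<j\le5$, with Gram matrix $I+M/2$. By (8), the map $a_{ij}\otimes y\mapsto\tau_{ij}y$ identifies $\mathbb C^6\otimes W_{67}$ with $H'$. These ten $Q_{ij}$, and $Q_{67}$, act only on the first factor. So for $i\le5$,
$$K_i:=Q_{i6}+Q_{i7}=I-\sum_{j\le5,\ j\neq i}Q_{ij}=k_i\otimes I ,$$
where $k_i$ is a real projection of rank two. For $j\ne i$, the map $2K_j$ sends $W_{i6}$ isometrically onto $W_{j7}$, and $W_{i7}$ onto $W_{j6}$.

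On $\operatorname{ran}K_1$, write $16K_1K_2K_3K_4=o\otimes I$ and $8K_1K_2K_3=o'\otimes I$. Both $o$ and $o'$ are real orthogonal maps of a plane.

The first operator preserves $W_{16}$ and $W_{17}$, and acts on $W_{16}$ as $\theta$. So $o$ is a rotation with two distinct complex eigenlines. Let $p_+$ and $p_-$ be their projections. Then
$$Q_{16}=p_+\otimes\rho_++p_-\otimes\rho_-$$
for some projections $\rho_\pm$ on $W_{67}$.

The second operator exchanges $W_{16}$ and $W_{17}$. The map $o'$ either fixes both eigenlines or exchanges them. The first option gives $\rho_+=I-\rho_+$, which is impossible for a projection. So $\rho_-=I-\rho_+$.

Finally, $Q_{i7}=4K_iQ_{16}K_i$ for $2\le i\le5$, and the identities $Q_{i6}+Q_{i7}=K_i$ determine the remaining projections. Hence $\mathbb C^6\otimes y$ is invariant for each $y$ in an orthonormal eigenbasis of $\rho_+$. On each such subspace the 21 projections have equal ranks, so they have rank one. Their rays are distinct and form a KS set in $\mathbb C^6$, by the parity argument of Theorem 10. By [3, Theorem 5], this set is unitarily equivalent to the LBPC set. ∎
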